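\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\mk}{\leftrightarrow}
\newcommand{\Dcl}{D_{\mathrm{cl}}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The Communication Cost of Learning Distributed Functional Compression: Exact Distortion for Every Number of Training Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors in an IoT network often have to compute a function that is known only through examples, and each example is itself split among the sensors. Several methods train the encoders and the decoder without uploading the examples. We determine what any such method can guarantee. Suppose that an encoder is described by $d$ bits and an observation by $M$ bits, so that a training set has of order $dM$ bits. For any fixed inference channel, including the Gaussian Multiple Access Channel (GMAC) and orthogonal AWGN channels, we show that the minimax distortion is asymptotically a staircase in the training budget. It has three plateaus, and it drops only at order $d$ and at order $dM$. The height of the middle plateau depends on the number of communication rounds. We characterize every height exactly, for each number of rounds and for unlimited interaction. The converse holds with unlimited data and computation. As a consequence, every classification rule at the router costs $O(1)$, $\Theta(d)$ or $\Theta(dM)$ bits to train. For two labels, the product-of-experts rules are exactly those that can be trained with a vanishing fraction of the traffic of uploading the data.
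\end{abstract}

\begin{IEEEkeywords}
Internet of Things, Distributed Functional Compression, Distributed Training, Communication Complexity.
\end{IEEEkeywords}

\section{Introduction}
Many Internet of Things (IoT) applications need one decision that depends on the readings of several devices. Cameras at an intersection must detect a pedestrian, and probes in a plant must predict a fault. The function that links the readings to the decision is rarely known, so the encoders at the sensors and the decoder at the edge router are learned from examples. Uploading the examples solves the learning problem, but it creates the traffic that functional compression is meant to avoid. Saidutta, Abdi and Fekri \cite{saf} proposed to train each encoder locally, then to train the decoder, and finally to improve both through rounds of feedback. They used the Kolmogorov--Arnold theorem to argue that the architecture represents any function, bounded the number of rounds needed to approach a stationary point, and observed large savings over cloud training. Neither representability nor stationarity, however, says how good the trained system is.

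We therefore ask, ``What is the smallest distortion that any training method can guarantee with a given number of bits and rounds?'' The answer is not a smooth tradeoff. Until the budget reaches the size of an encoder, nothing improves on local training. From there until the budget reaches the size of the training set, additional bits are useless and only the number of rounds matters. Some distortion may remain that no number of rounds removes, and removing it costs as much as cloud training.

\subsection{Related Work}
\noindent\textbf{Distributed Functional Compression:} The classical limits concern inference with a known source and function, over orthogonal links \cite{ceo} or a multiple access channel \cite{ng,gbs,knd}. They do not charge for learning the code. The work \cite{saf} counts this cost for particular algorithms and gives no converse.

\noindent\textbf{Distributed and Collaborative Learning:} The theories of \cite{bbfm,klmy} give whole examples to each party. When each example is split, there are lower bounds for estimating and testing correlations \cite{hlps,st,th}. The closest positive results are the agreement protocols of Collina et al.\ \cite{collina}, which build on \cite{aaronson}, and the networked learners of Kearns, Roth and Ryu \cite{krr}. They exchange predictions and compete with additive predictors, or with classes that satisfy a weak learning condition. Sharp rates and communication-efficient versions for the procedure of \cite{krr} appear in \cite{pal,bateni1,bateni2}. The depth lower bounds in this line concern a specified procedure. We bound all protocols, treat arbitrary decoders, and keep the inference channel fixed.

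\noindent\textbf{Proof Techniques:} Our local training step is the entropy increment argument behind regularity lemmas \cite{tao} and multicalibration \cite{hkrr}. The converse takes hidden parities and a stopping argument from Raz's memory lower bound \cite{raz}, and the conditional information direct sum from \cite{bjks}. The new part is a layered construction that hides an arbitrary joint law and releases at most one layer per round.

\subsection{Contributions}
\begin{enumerate}
\item We characterize the minimax distortion for every number of rounds and every budget outside the two transition windows. The transitions are located without logarithmic gaps (Theorem~\ref{th:main}).
\item We give a three-stage scheme that attains the first two plateaus (Theorem~\ref{th:ach}), and a converse for arbitrary interactive protocols (Theorem~\ref{th:conv}). Both extend to training over the air (Corollary~\ref{cor:air}).
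\item We classify all finite fusion rules by their training cost (Theorem~\ref{th:tri}). We also give examples in which the three plateaus differ and in which each additional round strictly helps.
\end{enumerate}

\noindent\emph{Notations:} Logarithms are binary. A bold letter collects all nodes, as in $\bm T=(T_1,\dots,T_N)$, and $\bm T_{-n}$ omits node-$n$. We write $A\mk T\mk S$ if $A$ and $S$ are independent given $T$. Distances between laws are in total variation.

\section{Functional Compression with a Training Budget}
\label{sec:setup}
There are $N\ge2$ sensor nodes and an edge router. Node-$n$ observes $X_n$, and the router wants a label $V$ from a finite set $\mathcal V$. The distortion measure $\mathcal D$ takes values in $[0,1]$.

\subsubsection{Inference}
Node-$n$ transmits $U_n=e_n(X_n)\in\mathcal U_n$. The router receives $\hat Y$ and incurs the distortion $\mathcal D(V,\psi(\hat Y))$. We assume that each $\mathcal U_n$ is a compact metric space and that the law of $\hat Y$ depends continuously on the inputs. This covers all channels with finite inputs. It also covers the GMAC and orthogonal AWGN channels with a fixed number of uses and a power constraint on each codeword. For finitely valued $T_1,\dots,T_N$, let
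\begin{equation}
R(V;\bm T)=\inf_{e_1,\dots,e_N,\psi}\E\,\mathcal D(V,\psi(\hat Y)),\qquad U_n=e_n(T_n).
\end{equation}
This is the best distortion when node-$n$ observes $T_n$ and the joint law is known. Randomized encoders and decoders do not lower it, and it is $1$-Lipschitz in the law of $(V,\bm T)$.

\subsubsection{Models and data}
Fix finite alphabets $\mathcal Y_1,\dots,\mathcal Y_N$ with product $\mathcal Y$. A \emph{model of size $(d,M)$} consists of observation sets $\mathcal X_n$ with at most $2^M$ elements and families $\mathcal G_n$ of at most $2^d$ maps $\mathcal X_n\to\mathcal Y_n$. For example, $\mathcal G_n$ may be a neural network with $d$ bits of weights, and $\mathcal Y_n$ its constellation. We call $Y_n=g_n(X_n)$ a \emph{feature}.

What we know about the task is described by a convex set $\mathcal P$ of laws on $\mathcal V\times\mathcal Y$ that contains at least one strictly positive law. A law of $(V,\bm X)$ is \emph{admissible} if, for some $g_n\in\mathcal G_n$, the law of $(V,\bm Y)$ belongs to $\mathcal P$. For example, $\mathcal P$ may be a single positive law. Another choice, for a rule $f:\mathcal Y\to\mathcal V$ and $\alpha>0$, is
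\begin{equation}
\mathcal P_{f,\alpha}=\{p:\ p(f(\bm Y)\ne V)\le\alpha\}.
\label{eq:Pf}
\end{equation}
It says that some setting of the weights has error at most $\alpha$ under the rule $f$.

\subsubsection{Training}
A protocol knows the model and $\mathcal P$, and may ask for any finite number of i.i.d.\ examples. Node-$n$ holds its own part of each example. As in \cite{saf}, all nodes and the router hold the labels. They also share unlimited randomness. In a \emph{round}, the sensors simultaneously send messages of prescribed lengths, and the router relays them to all sensors. Only the uplink is counted.

The \emph{main phase} has at most $r$ rounds and $C$ bits in total, where $r=\infty$ means no limit on rounds. It is followed by a short \emph{closing phase} of $C_0$ bits in any number of rounds, which our scheme uses to fit the decoder. Then each sensor chooses any encoder $e_n:\mathcal X_n\to\mathcal U_n$ from what it knows, and the router chooses $\psi$. We study
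\begin{equation}
D_r^*(d,M,C,C_0)=\sup_{\text{models}}\ \inf_{\text{protocols}}\ \sup_{\text{admissible laws}}\E\,\mathcal D(V,\psi(\hat Y)),
\end{equation}
where the expectation is over training and a fresh example. The number $N$, the alphabets $\mathcal V$ and $\mathcal Y$, the set $\mathcal P$, the distortion measure and the inference channel are fixed, and constants may depend on them. Limits are taken under the following assumption, which says that neither size is exponential in the other.
\begin{itemize}
\item\textbf{Assumption 1.} $d,M\to\infty$ and $\log(dM)=o(\min\{d,M\})$.
\end{itemize}

\section{Three budgets and their distortions}
We first describe the quantities that appear in the answer. All auxiliary variables below take finitely many values.

\subsection{Budget 1: Local training}
A sensor that works alone can only find features that are related to the label. Suppose it has found a summary $T_n$ of its observation such that $V\mk T_n\mk Y_n$. The rest of $Y_n$ then looks like noise to that sensor, however useful it would be together with the other features. This suggests the distortion
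\begin{equation}
D_0=\sup\{R(V;\bm T):\ \mathrm{law}(V,\bm Y)\in\mathcal P,\ \ V\mk T_n\mk Y_n\text{ for all }n\}.
\label{eq:D0}
\end{equation}

\subsection{Budget 2: Rounds of feedback}
After one round a sensor also sees the summaries of the others on the training set. It can then find features that are related to those summaries. These expose further features in the next round, and so on.

\begin{definition}
\label{def:chain}
Let $L=r+1$ for $0\le r<\infty$, and $L=1$ for $r=\infty$. Consider random variables $V$ and $S_n^0,\dots,S_n^L$, $1\le n\le N$, where $S_n^L=Y_n\in\mathcal Y_n$. Put $T_n^i=(S_n^0,\dots,S_n^i)$, let $T_n^{-1}$ be constant, and put
\[
A_n^i=(V,\bm T_{-n}^{i-1})\ \text{ if }r<\infty,\qquad A_n^0=(V,\bm T_{-n}^0)\ \text{ if }r=\infty.
\]
These variables form an \emph{$r$-chain} if
\begin{equation}
A_n^i\mk T_n^i\mk S_n^{i+1}\qquad\text{for all }n\text{ and }0\le i<L.
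\label{eq:chain}
\end{equation}
The \emph{law} of the chain is that of $(V,\bm Y)$, and its \emph{value} is $R(V;\bm T^{L-1})$. It is \emph{rational} if all conditional probabilities of $S_n^{i+1}$ given $T_n^i$ are rational. Let $D_r$ be the supremum of the values of $r$-chains with law in $\mathcal P$.
\end{definition}
For $r=0$ this is \eqref{eq:D0}. For $r=\infty$ it reads
\begin{equation}
D_\infty=\sup\{R(V;\bm T):\ \mathrm{law}(V,\bm Y)\in\mathcal P,\ \ (V,\bm T_{-n})\mk T_n\mk Y_n\text{ for all }n\}.
\end{equation}

\subsection{Budget 3: Cloud training}
With $O(d)$ raw examples, that is, $O(dM)$ bits, the router can test all combinations of features. The corresponding distortion is
\begin{equation}
\Dcl=\sup\{R(V;\bm Y):\ \mathrm{law}(V,\bm Y)\in\mathcal P\}.
\end{equation}

\subsection{Theoretical characterization}
Our main result is that these quantities are the exact limits.

\begin{theorem}
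\label{th:main}
Let Assumption 1 hold, and let $C_0\to\infty$ with $C_0=o(d)$. For every $r\in\{1,2,\dots\}\cup\{\infty\}$,
\begin{equation}
D_r^*(d,M,C,C_0)\longrightarrow
\begin{cases}
D_0&\text{if }C=o(d),\\
D_r&\text{if }d=o(C)\text{ and }C=o(dM),\\
\Dcl&\text{if }dM=o(C).
\end{cases}
\end{equation}
Further, $D_0\ge D_1\ge\dots\ge D_\infty\ge\Dcl$ and $D_r-D_\infty=O(r^{-1/2})$.
\end{theorem}
The proof is in Appendix~\ref{app:main}. The middle regime spans a factor of $M$ in the budget. Across it, a protocol that may send any vanishing fraction of the training set guarantees no more than one that sends a large constant number of bits per example. The last statement shows that $O(\delta^{-2})$ rounds come within $\delta$ of the best guarantee available in this regime. This is a global counterpart of the bound on rounds to stationarity in \cite{saf}.

\section{Distributed Training}
\subsection{An optimal three-stage scheme}
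\label{sec:scheme}
The scheme has the same three ingredients as that of \cite{saf}, with the decoder fitted last. Its basic step is \emph{refinement against a target $A$}. A sensor that holds a summary $T$ and sees $A$ on some examples greedily collects tuples of features, as long as they noticeably reduce the empirical entropy of $A$. It then appends to $T$ a quantized version of its posterior on $A$. Lemma~\ref{lem:refine} gives the details. Every step below uses fresh examples.

\subsubsection{Stage 1} Each sensor refines the constant summary against $V$ and obtains $T_n^0$. This needs no communication.

\subsubsection{Stage 2} In round $i=1,\dots,r$, each sensor sends $T_n^{i-1}$ on $O(d)$ examples. It then refines its summary against $(V,\bm T_{-n}^{i-1})$ and obtains $T_n^i$. Thus a sensor learns to predict the summaries of the others as well as the label.

\subsubsection{Stage 3} In the closing phase, each sensor sends $T_n^r$ on a constant number of examples. All parties compute the same nearly optimal encoders and decoder for the empirical law of $(V,\bm T^r)$.

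\begin{theorem}
\label{th:ach}
For every $0\le r<\infty$ and $\epsilon>0$ there is a constant $c$, independent of $d$, $M$ and the model, such that the scheme has distortion at most $D_r+\epsilon$ under every admissible law, using $cd$ examples, $C\le crd$ and $C_0\le c$.
\end{theorem}
The proof is in Appendix~\ref{app:ach}. Each trained encoder is a function of a constant number of features from $\mathcal G_n$. It uses the given inference channel with no extra power or bandwidth.

\subsection{Converse results for distributed training}
The next theorem shows that every rational chain is an obstruction to all protocols. It does not refer to $\mathcal P$.

\begin{theorem}
\label{th:conv}
Fix $0\le r\le\infty$ and a rational $r$-chain with law $p$ and value $\bar R$. Let Assumption 1 hold, with $C=o(dM)$ and $C_0=o(d)$. There are models of size $(d,M)$ with the following property. For every protocol with at most $r$ rounds in its main phase, there is a data law under which some features have joint law $p$ with $V$, but the distortion is at least $\bar R-o(1)$. The $o(1)$ term does not depend on the protocol or the number of examples.
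\end{theorem}
The proof is in Appendix~\ref{app:conv}. Each $S_n^i$ with $i\ge1$ is hidden in the observation behind secret linear keys, of total length of order $d$. A sensor that does not know its key must send of order $M$ bits to reveal one bit about the values behind it. By \eqref{eq:chain}, it cannot find the keys of layer $i$ until the others reveal layer $i-1$ or higher. So at most one layer opens in each round.

Analog transmission during training does not avoid the obstruction.

\begin{corr}
\label{cor:air}
Theorem~\ref{th:main} remains true if the training uplink is a GMAC or a set of orthogonal AWGN channels, with fixed positive noise variance and a fixed positive average power in each phase. Here $C$ and $C_0$ count channel uses, and the router feeds back its received signal without noise after each round.
\end{corr}
The proof is in Appendix~\ref{app:main}.

\subsection{Distributed training of classifiers}
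Let $f:\mathcal Y\to\mathcal V$ be a surjective fusion rule. Suppose that $V=f(g_1(X_1),\dots,g_N(X_N))$ for unknown $g_n\in\mathcal G_n$, with an arbitrary law of $\bm X$. Let $C_f(\epsilon)$ be the least total number of bits, in any number of rounds, with which error probability $\epsilon$ can be guaranteed in every model of size $(d,M)$. The inference channel here carries $K$ noiseless bits per sensor.

Two labels $v\ne v'$ are \emph{box-separated} if one of $f^{-1}(v)$ and $f^{-1}(v')$ lies in a product set that is disjoint from the other. They are \emph{vote-separated} if some sum $\sum_nw_n(y_n)$ is positive on one and negative on the other. Box separation implies vote separation.

\begin{theorem}
\label{th:tri}
For every $f$, every large enough fixed $K$ and every small enough fixed $\epsilon>0$, under Assumption 1,
\[
C_f(\epsilon)=
\begin{cases}
O(1)&\text{if all pairs of labels are box-separated},\\
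\Theta(d)&\text{if all pairs are vote-separated, but not all are box-separated},\\
\Theta(dM)&\text{otherwise}.
\end{cases}
\]
\end{theorem}
The proof is in Appendix~\ref{app:tri}. With two labels, the first class consists of the AND and OR of local tests. The first two classes together are the decisions of product-of-experts decoders, which maximize $\prod_nq_n(v\mid y_n)$ over $v$. This is the decoder used for orthogonal channels in \cite{saf}, and no other binary rule can be trained with $o(dM)$ bits. In particular, the exclusive-or of two features is a function of their sum, so the GMAC computes it directly, and yet learning it costs as much as uploading the data.

\section{Examples}
In both examples the distortion is the probability of error.

\subsection{Varying the budget: majority over the GMAC}
Let $N=3$ and $V,Y_n\in\{\pm1\}$. Let $\mathcal P$ be \eqref{eq:Pf} with $f$ the majority and $0<\alpha<1/8$. Inference uses the GMAC once, with $|U_n|\le1$ and noise variance $\sigma^2$. Then
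\begin{equation}
D_0\ge\tfrac14,\qquad 2\alpha\le D_\infty\le2\alpha+\sigma,\qquad \alpha\le\Dcl\le\alpha+\sigma .
\end{equation}
For $\alpha=0.05$ and small noise, the plateaus are at least $25\%$, about $10\%$ and about $5\%$.

For the first bound, let $V$ be uniform and let exactly one feature, chosen uniformly, differ from $V$. Toss one fair coin. Put $T_n=*$ if $Y_n\ne V$ or the coin shows heads, and $T_n=Y_n$ otherwise. Given $V$ and $T_n=*$, the feature $Y_n$ is uniform, so this is a $0$-chain. On heads all summaries are $*$, and the router errs with probability $1/2$.

For the lower bound on $D_\infty$, let $V$ be uniform and let $T_n=Y_n=V$ for all $n$ with probability $1-4\alpha$. Otherwise all $T_n=*$. In that case one uniformly chosen feature is wrong with probability $3/4$, and all three are wrong with probability $1/4$. Each feature is then uniform given $V$. This is an $\infty$-chain with law in $\mathcal P$ and value at least $2\alpha$.

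For the upper bound, take any $\infty$-chain and send $U_n=\E[Y_n\mid T_n]$. Then $\sum_nU_n=\E[\sum_nY_n\mid V,\bm T]$. The router clips $\hat Y$ to $[-1,1]$ and outputs a random sign with that mean. By Jensen's inequality its error is at most
\[
\tfrac12\E(1-V\hat Y)_+\le\tfrac12\E\Bigl(1-V\sum_nY_n\Bigr)_++\sigma\le2\alpha+\sigma.
\]
The bounds on $\Dcl$ follow from independent label noise of rate $\alpha$, and from sending $U_n=Y_n$ and taking the sign of $\hat Y$.

\subsection{Varying the number of rounds: a comparator}
This example adapts the puzzle of consecutive numbers \cite{littlewood}. Let $\nu\ge2$ be even and draw $i$ uniformly from $\{0,\dots,\nu-1\}$. Let $Y_1$ be the odd and $Y_2$ the even member of $\{i,i+1\}$, and let $V=Y_1-Y_2=(-1)^i$. Let $\mathcal P$ be the ball of radius $\alpha$ about this law, and let inference carry $\nu$ noiseless bits per sensor. Then
\begin{equation}
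\lim_{\alpha\downarrow0}D_r=\frac12-\frac{r+1}{\nu},\qquad0\le r<\frac\nu2.
\label{eq:comp}
\end{equation}
So each round gains $1/\nu$, and the hierarchy in Theorem~\ref{th:main} is strict at every level.

For the lower bound, put $S_n^i=Y_n$ if $\min\{Y_n,\nu-Y_n\}\le i$ and $S_n^i=*$ otherwise, for $0\le i\le r$. For each value of $Y_n$ with $S_n^i=*$, the label is uniform and $\bm T_{-n}^{i-1}$ consists of stars. Hence \eqref{eq:chain} holds. With probability $1-2(r+1)/\nu$, both final summaries consist of stars, and then $V$ is uniform.

For the upper bound, take any $r$-chain with law in $\mathcal P$. Put $\gamma_{-1}=\alpha$ and $\gamma_i=\sqrt{\gamma_{i-1}}$. For $0\le i\le r$, let $n$ be the node that can hold the number $i$, and let $E_i$ be the event $\Pr(Y_n=i\mid T_n^i)>\gamma_i$. Let $E_{-1}$ be empty. Then $\Pr(Y_n=i,E_i^c)\le\gamma_i$. The event $W_i=E_{i-1}^c\cap\{V\ne(-1)^i\}$ is determined by $A_n^i$. Since $A_n^i\mk T_n^i\mk Y_n$ by \eqref{eq:long} below,
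\[
\gamma_i\Pr(W_i\cap E_i)\le\Pr(W_i,\,Y_n=i)\le\alpha+\gamma_{i-1}\le2\gamma_i^2 .
\]
The middle step holds because, on the support of the original law, $Y_n=i$ and $V\ne(-1)^i$ force the other feature to be $i-1$. The sensors report which events $E_i$ occur, and the router outputs $(-1)^i$ for the first one. As $\alpha\to0$, the probability that this output is wrong vanishes. So does the probability that one of the first $r+1$ pairs occurs without an output. If there is no output, the router applies the same rule from the end $\nu$, and failing that it guesses. This gives \eqref{eq:comp}.

\section{Conclusion}
We determined the distortion that distributed training can guarantee for functional compression over a fixed channel. It has three plateaus, separated by the size of an encoder and the size of the training set. Local training attains the first, rounds of feedback attain the second, and cloud training attains the third. For classifiers this gives a complete classification of fusion rules by training cost.

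The results are minimax over models, so a particular architecture or data set may be easier. The scheme searches the feature families exhaustively, and its constants grow very quickly with $r$ and $1/\epsilon$. We have not determined the curve inside the windows $C=\Theta(d)$ and $C=\Theta(dM)$, or the best rate at which $D_r$ approaches $D_\infty$.

\appendices

\section{Proof of Theorem~\ref{th:ach}}
\label{app:ach}
We first show that an approximate chain is close to an exact one, whatever the sizes of its alphabets. Fix a positive law $p_0\in\mathcal P$, and let $p_{\min}$ be its smallest entry.

\begin{lemma}
\label{lem:repair}
Let $\eta>0$. Consider variables as in Definition~\ref{def:chain}, with law in $\mathcal P$, that satisfy $I(A_n^i;S_n^{i+1}\mid T_n^i)\le\eta$ in place of \eqref{eq:chain}. There is a rational $r$-chain with law in $\mathcal P$ and value at least $R(V;\bm T^{L-1})-c_1\sqrt\eta$, where $c_1=2(2N+1)^L/p_{\min}$.
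\end{lemma}
\begin{proof}
We may assume $c_1\sqrt\eta<1$, since otherwise the chain with all $S_n^i=Y_n$ will do. By Pinsker's inequality and rational approximation, there are rational kernels $\mu_n^i$ such that the law of $(A_n^i,T_n^i,S_n^{i+1})$ is within $\sqrt\eta$ of the law obtained by drawing the last entry from $\mu_n^i(\cdot\mid T_n^i)$.

We correct the layers in order, starting from $\tilde S_n^0=S_n^0$. Suppose that layers $0,\dots,i$ have been corrected, and let $\alpha_i=\Pr(\tilde{\bm T}^i\ne\bm T^i)$. The law of $(\tilde A_n^i,\tilde T_n^i,S_n^{i+1})$ is within $\sqrt\eta+2\alpha_i$ of the law obtained by drawing the last entry from $\mu_n^i(\cdot\mid\tilde T_n^i)$. A maximal coupling given $(\tilde A_n^i,\tilde T_n^i)$ yields $\tilde S_n^{i+1}$ with exactly this conditional law, and it differs from $S_n^{i+1}$ with probability at most $\sqrt\eta+2\alpha_i$. Hence $\alpha_{i+1}\le(2N+1)\alpha_i+N\sqrt\eta$. We obtain a rational chain with $\alpha_L\le\alpha:=(2N+1)^L\sqrt\eta$.

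Let $p\in\mathcal P$ be the original law and $\tilde p$ the law of the new chain. Put $\delta=\alpha/p_{\min}$ and $p'=(1-\delta)p+\delta p_0\in\mathcal P$. Since $\tilde p\le p+\alpha$ entrywise, we have $p'\ge(1-\delta)\tilde p$. With probability $1-\delta$, draw from the new chain. Otherwise draw $(V,\bm Y)$ from $(p'-(1-\delta)\tilde p)/\delta$, let $S_n^0$ be $Y_n$ written in a new alphabet, and let the intermediate layers be constant. Each $S_n^0$ shows which case occurred, and in the second case it determines all layers of node-$n$. So the mixture is a rational chain with law $p'$. By the Lipschitz property of $R$, the value has dropped by at most $\alpha+\delta\le c_1\sqrt\eta$.
\end{proof}

\begin{lemma}
\label{lem:refine}
For every $\eta>0$ and integer $a\ge2$ there are integers $b$ and $u$, depending only on $\eta$ and $a$, with the following property. Let $(A,X_n)$ have an unknown law, where $A$ lies in a known set of size $a$. Let $T$ be a known function of $X_n$, and let $h\ge1$. From $O(d)$ examples one can construct a function $S$ of $T$ and of at most $uh$ features, with at most $b$ values, such that with probability at least $1-\eta$,
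\[
I(A;G\mid T,S)\le\eta\qquad\text{for every $h$-tuple $G$ of features from }\mathcal G_n.
\]
The constant in $O(d)$ depends only on $\eta$, $a$, $h$, $|\mathcal Y_n|$ and the alphabet size of $T$.
\end{lemma}
\begin{proof}
Hats denote empirical quantities. Start with an empty tuple $G_0$. While some $h$-tuple $G$ has $\hat I(A;G\mid T,G_0)>\eta/4$, append it to $G_0$. Each step lowers $\hat H(A\mid T,G_0)$ by more than $\eta/4$, so there are at most $u=\lceil(4/\eta)\log a\rceil$ steps.

Partition the simplex of laws of $A$ into $b$ convex cells, on each of which the entropy varies by at most $\eta/4$. Let $S$ be the cell of the empirical law of $A$ given $(T,G_0)$, with an arbitrary choice for unseen values. By convexity, the empirical law of $A$ given $S$ lies in the same cell. Thus $\hat H(A\mid T,S)\le\hat H(A\mid S)\le\hat H(A\mid T,G_0)+\eta/4$, and for every $G$,
\[
\hat I(A;G\mid T,S)\le\hat H(A\mid T,S)-\hat H(A\mid T,G_0,G)\le\eta/2 .
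\]
There are $2^{O(d)}$ possible pairs $(G_0,G)$, and $(A,T,G_0,G)$ has a bounded alphabet. By Hoeffding's inequality and a union bound, $O(d)$ examples bring all these empirical laws within any prescribed distance of the true laws, with probability at least $1-\eta$. The same then holds for $(A,T,S,G)$. Uniform continuity of conditional mutual information finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ach}]
Fix $\eta>0$. In step $i=0,\dots,r$, node-$n$ applies Lemma~\ref{lem:refine} with $A=A_n^i$, $T=T_n^{i-1}$ and $h=h_{i+1}$, and calls the result $S_n^i$. The parameters are chosen in two passes. The numbers $b_i$ and $u_i$ of step $i$ depend only on $\eta$ and the alphabet of $A_n^i$, which is bounded in terms of $b_0,\dots,b_{i-1}$. So they can be fixed in increasing order of $i$, without reference to $h$. Then put $h_{r+1}=1$ and $h_i=u_ih_{i+1}$ in decreasing order of $i$. All these numbers are independent of $d$ and $M$, which gives the stated costs.

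Let $S_n^{r+1}=Y_n$ be features that witness admissibility. For $0\le i\le r$, the variable $S_n^{i+1}$ is a function of $T_n^i$ and of at most $h_{i+1}$ features. Except with probability $N(r+1)\eta$, the learned functions therefore satisfy $I(A_n^i;S_n^{i+1}\mid T_n^i)\le\eta$ on a fresh example, for all $n$ and $i$. Lemma~\ref{lem:repair} then gives $R(V;\bm T^r)\le D_r+c_1\sqrt\eta$.

A constant number of examples determines the law of $(V,\bm T^r)$ within $\eta$, except with probability $\eta$. A system that is $\eta$-optimal for the estimate has distortion at most $R(V;\bm T^r)+3\eta$. The expected distortion is thus $D_r+O(\sqrt\eta)$, and we take $\eta$ small.
\end{proof}

\section{Proof of Theorem~\ref{th:conv}}
\label{app:conv}
\subsection{Two lemmas on keys}
Let $(h_a)_{a\in\mathcal K}$ be a finite family of maps between two finite sets. A tuple of keys $a_1,a_2,\dots$ is \emph{free} if $h_{a_1}(\xi),h_{a_2}(\xi),\dots$ are independent and uniform when $\xi$ is uniform. The family is \emph{$(\ell,\theta)$-independent} if every single key is free, and every free tuple of length less than $\ell$ stays free on appending any key outside a set of at most $\theta|\mathcal K|$ keys. The first lemma is the usual random construction of a subspace-evasive set; see \cite{pr}.

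\begin{lemma}
\label{lem:keys}
Fix $q\ge2$. For large $\ell$, $m=4\ell$ and $1\le k\le\ell$, there is a set $\mathcal K\subset\{0,1\}^m$ of size $2^k$ such that the maps $\xi\mapsto\langle a,\xi\rangle$ from $\Zq^m$ to $\Zq$ are $(\ell,2^{1-k}\ell\log q)$-independent.
\end{lemma}
\begin{proof}
A tuple is free exactly when the homomorphism that it defines is onto. This holds exactly when the tuple is linearly independent modulo each prime divisor of $q$. There are at most $\log q$ such primes.

Draw $2^k$ independent uniform vectors from $\{0,1\}^m$. They are distinct and nonzero except with probability $2^{2k-m}$. Over a prime field, a subspace of dimension less than $\ell$ contains at most $2^\ell$ binary vectors, because its elements are determined by fewer than $\ell$ coordinates. So the probability that, modulo some prime divisor, the span of fewer than $\ell$ of our vectors contains $\ell$ others is at most $2^{2k\ell}2^{(\ell-m)\ell}\log q\le2^{-\ell^2}\log q$. For large $\ell$ some outcome avoids both events. Each such span then contains fewer than $2\ell$ keys.
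\end{proof}

The second lemma says that little information about the input leaves much less information about its value under an unknown key.

\begin{lemma}
\label{lem:leak}
Let $(h_a)$ be $(\ell,\theta)$-independent, with $\ell\ge2$, and let $t\ge12$. Let $\Xi$ have any law, let $a$ be an independent uniform key, and put $Z=h_a(\Xi)$. Let $\rho_a(z)$ be the density of $Z$ given $a$ with respect to the uniform law. Let $\kappa_a(z)$ be the relative entropy of the law of $\Xi$ given $a$ and $Z=z$ from the uniform law on $h_a^{-1}(z)$. Then
\[
\Pr\bigl(\rho_a(Z)>2^t,\ \kappa_a(Z)\le t\ell/8\bigr)\le4\theta .
\]
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the set of pairs $(a,z)$ in the event, and let $\beta$ be its probability. Let $\rho$ be the density of $\Xi$ with respect to the uniform law. Below, $\xi$ and $z$ are uniform, so that $\beta=\E[\rho_a(z)\ind_{\mathcal B}(a,z)]$. Put $\lambda=2^{t\ell/4+2}$. Call $a$ \emph{good for $\xi$} if
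\[
(a,h_a(\xi))\in\mathcal B\quad\text{and}\quad\rho(\xi)\le\lambda\rho_a(h_a(\xi)),
\]
and let $b(\xi)$ be the fraction of keys that are good for $\xi$. Given $a$ and $Z=z$, the density of $\Xi$ on $h_a^{-1}(z)$ is $\rho/\rho_a(z)$. Since $x\log x\ge-1$, the positive part of $\log(\rho(\Xi)/\rho_a(z))$ has conditional mean at most $\kappa_a(z)+1$. Markov's inequality gives $\E\,b(\Xi)\ge\beta/2$.

Put $w(a,z)=(\lambda\rho_a(z))^{1/\ell}\ind_{\mathcal B}(a,z)$, and draw $a_1,\dots,a_\ell$ independently and uniformly. For each $\xi$, with probability at least $(b(\xi)-\theta)_+^\ell$ they form a free tuple and are all good for $\xi$. In that case $\rho(\xi)\le\prod_iw(a_i,h_{a_i}(\xi))$. Averaging over $\xi$ and using the definition of a free tuple,
\[
\E\bigl[(b(\Xi)-\theta)_+^\ell\bigr]\le\E\Bigl[\ind_{\{\text{free}\}}\prod_{i=1}^\ell w(a_i,h_{a_i}(\xi))\Bigr]\le\bigl(\E\,w(a,z)\bigr)^\ell .
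\]
By Jensen's inequality, $\beta/2-\theta\le\E\,w(a,z)$. On $\mathcal B$ we have $w\le2^{t/4+1}\rho_a^{1/2}\le2^{1-t/4}\rho_a\le\rho_a/4$. Hence $\beta/2-\theta\le\beta/4$.
\end{proof}

\subsection{The model}
Let $q\ge2$ be a common denominator of the conditional probabilities of the chain. For $1\le i\le L$, choose $\phi_n^i$ such that $\phi_n^i(\tau,z)$ has the law of $S_n^i$ given $T_n^{i-1}=\tau$ when $z$ is uniform on $\Zq$. Put $Z_n^0=S_n^0$. Given the chain, draw the variables $Z_n^i$, $i\ge1$, independently and uniformly from $\{z:\phi_n^i(T_n^{i-1},z)=S_n^i\}$. For $1\le i\le L$,
\begin{equation}
Z_n^i\text{ is uniform given }
\begin{cases}
(V,Z_n^{\le i-1},\bm Z_{-n}^{\le i-2})&\text{if }r<\infty,\\
(V,\bm Z^0)&\text{if }r=\infty.
\end{cases}
\label{eq:unif}
\end{equation}
Indeed, the conditioning variables determine $(A_n^{i-1},T_n^{i-1})$ and are generated from this pair by independent randomness. So, by \eqref{eq:chain}, the law of $S_n^i$ given them is its law given $T_n^{i-1}$.

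Choose
\[
\ell=\Bigl\lfloor\frac{M}{8L\log q}\Bigr\rfloor,\quad m=4\ell,\quad k=\min\Bigl\{\ell,\Bigl\lfloor\frac dL\Bigr\rfloor\Bigr\},\quad J=\Bigl\lfloor\frac d{Lk}\Bigr\rfloor,\quad\theta=M2^{-k}.
\]
Then $\ell=\Theta(M)$, $Jk=\Theta(d)$ and $\log(dM)=o(k)$. Take $\mathcal K$ from Lemma~\ref{lem:keys}. Its family is $(\ell,\theta/L)$-independent. This remains true if one key is applied to every row of a matrix. If up to $L$ matrices each receive their own key, the combined family is $(\ell,\theta)$-independent by a union bound.

A data law is indexed by keys $a_{n,j}^i\in\mathcal K$, for $1\le n\le N$, $1\le j\le J$ and $1\le i\le L$. To draw an example, draw the chain with its variables $Z_n^i$, and an independent uniform \emph{context} $\Gamma\in\{1,\dots,J\}$. Then draw $\xi_n^i\in\Zq^m$ independently and uniformly subject to $\langle a_{n,\Gamma}^i,\xi_n^i\rangle=Z_n^i$. Node-$n$ observes
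\[
X_n=(\Gamma,S_n^0,\xi_n^1,\dots,\xi_n^L).
\]
For large sizes this takes at most $2^M$ values. For each choice of the keys of node-$n$, the family $\mathcal G_n$ contains the map that computes the inner products and applies $\phi_n^1,\dots,\phi_n^L$ in turn. There are at most $2^{LJk}\le2^d$ such maps. The true keys give $Y_n$, so the true features have joint law $p$ with $V$.

We draw all keys independently and uniformly, and bound the average distortion from below. By fixing its random seed, we may assume that the protocol is deterministic.

\subsection{The last keys remain hidden}
Let $\Pi$ be the transcript of the main phase. Let $\mathsf X_n$ be the training data of node-$n$, including the labels. Let $\mathsf W_n$ consist of $\mathsf X_n$, $\Pi$ and the keys $a_{n,j}^i$ with $i<L$.

\begin{lemma}
\label{lem:hide}
For every $n$, $H(a_{n,1}^L,\dots,a_{n,J}^L\mid\mathsf W_n)\ge(1-o(1))Jk$.
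\end{lemma}
\begin{proof}
Let $\bar s$ be the number of rounds, and $\Pi^s$ the transcript of the first $s$ rounds. By adding or deleting empty rounds, we may take $\bar s=r$ if $r<\infty$, and $\bar s\le C$ otherwise. Put
\[
t=k\max\{\sqrt{C/(dM)},\,k^{-1/2}\},\qquad\Lambda=t\ell/8 .
\]
Then
\begin{equation}
t\to\infty,\qquad t=o(k),\qquad C=o(J\Lambda),\qquad\bar s\,2^{Nt}\theta\to0.
\label{eq:par}
\end{equation}

\textbf{Reduction to one context:} Condition throughout on the labels and contexts of all examples. They are independent of the keys and known to every node. Under this conditioning, the groups of examples with different contexts, together with their keys, are independent.

For $i\ge1$, let $\Xi_{n,j}^i$ be the matrix whose rows are the vectors $\xi_n^i$ of the examples with context $j$. Let $F_{n,j}^i=(a_{n,j}^i,\,\Xi_{n,j}^ia_{n,j}^i)$ be the key together with the column of values $Z_n^i$. Let $F_{n,j}^0$ be the column of values $S_n^0$. An omitted index means that all its values are collected. Given $F$, the matrices are independent, and each is uniform subject to its linear constraint. Therefore
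\begin{equation}
\sum_jI_j\le H(\Pi)\le C,\qquad\text{where }I_j=\sum_nI(\Xi_{n,j};\Pi\mid F).
\label{eq:sum}
\end{equation}
Fix $j$ and condition also on the variables $F_{n,j'}$ for all $n$ and all $j'\ne j$. We drop the index $j$ from $F$ and $\Xi$. The matrices of the other contexts now act as independent private randomness of the sensors.

\textbf{Open and closed layers:} For $1\le s\le\bar s+1$, call layer $i$ \emph{open at time $s$} if $i<s$ in the case $r<\infty$, and if $i=0$ in the case $r=\infty$. The other layers are \emph{closed}. In both cases, the only closed layer at time $\bar s+1$ is $L$. Let $O_n^s$ collect the $F_n^i$ of the open layers, and let $O_n^0$ be constant. Applying \eqref{eq:unif} to the closed layers in increasing order gives
\begin{equation}
\text{the part of $F_n$ that is closed at time $s$ is uniform given }(O_n^s,\bm O_{-n}^{s-1}).
\label{eq:closed}
\end{equation}

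For a transcript $\pi$ of $s\ge1$ rounds, let $\chi_n(\pi)$ be the indicator that $\mathsf X_n$ makes node-$n$ send its messages in $\pi$, when it is shown the earlier rounds of $\pi$. Thus $\ind_{\{\Pi^s=\pi\}}=\prod_n\chi_n(\pi)$. Define, at $\pi=\Pi^s$,
\[
\varrho_n^s=\frac{\E[\chi_n(\pi)\mid F_n]}{\E[\chi_n(\pi)\mid O_n^s]},\qquad
\kappa_n^s=D_{KL}\bigl(\mathrm{law}(\Xi_n\mid F_n,\chi_n(\pi)=1)\,\big\|\,\mathrm{law}(\Xi_n\mid F_n)\bigr).
\]
Both depend on round $s$ only through the message of node-$n$. They are therefore functions of $(F,\mathsf X_n,\Pi^{s-1})$. Let $\mathcal E_s$ be the event that $\varrho_n^s\le2^t$ for all $n$, and let $\mathcal E_0$ be the sure event.

\textbf{Change of measure:} Define an experiment $Q_n^s$ as follows. Draw $(F,\mathsf X_n)$ from its true law. If $s\ge2$, give each node $n'\ne n$ fresh data, drawn independently from the law of $\mathsf X_{n'}$ given $O_{n'}^{s-1}$, and run $s-1$ rounds. Given $(F,\mathsf X_n)$, the probabilities of $\Pi^{s-1}=\pi$ in the true experiment and in $Q_n^s$ are, respectively,
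\[
\chi_n(\pi)\prod_{n'\ne n}\E[\chi_{n'}(\pi)\mid F_{n'}]\qquad\text{and}\qquad\chi_n(\pi)\prod_{n'\ne n}\E[\chi_{n'}(\pi)\mid O_{n'}^{s-1}].
\]
Hence every event $\mathcal B$ determined by $(F,\mathsf X_n,\Pi^{s-1})$ satisfies
\begin{equation}
\Pr(\mathcal B\cap\mathcal E_{s-1})\le2^{Nt}Q_n^s(\mathcal B).
\label{eq:com}
\end{equation}
For $s=1$ this is immediate.

In $Q_n^s$, condition on $(O_n^s,\bm O_{-n}^{s-1})$. By \eqref{eq:closed}, the closed keys and the closed matrices of node-$n$ are uniform and mutually independent. They are also independent of the rest of $\mathsf X_n$ and of the fresh data. In particular,
\begin{equation}
\text{in $Q_n^s$, the closed keys of node-$n$ are uniform given }(O_n^s,\bm O_{-n}^{s-1},\mathsf X_n,\Pi^{s-1}).
\label{eq:indep}
\end{equation}

\textbf{One round:} Let $s\le\bar s$. In $Q_n^s$, condition further on $\Pi^{s-1}$ and on the message of node-$n$ in round $s$. The closed keys remain uniform and independent of the closed matrices. These matrices now have density
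\[
\E[\chi_n(\pi)\mid O_n^s,\text{ closed matrices}]\big/\E[\chi_n(\pi)\mid O_n^s].
\]
Apply Lemma~\ref{lem:leak} to them. Its $\rho_a(Z)$ equals $\varrho_n^s$. Its $\kappa_a(Z)$ is at most $\kappa_n^s$, because relative entropy decreases under taking marginals. So $Q_n^s(\varrho_n^s>2^t,\kappa_n^s\le\Lambda)\le4\theta$, and \eqref{eq:com} gives
\begin{equation}
\Pr(\mathcal E_{s-1},\ \varrho_n^s>2^t,\ \kappa_n^s\le\Lambda)\le4\cdot2^{Nt}\theta .
\label{eq:step}
\end{equation}

\textbf{All rounds:} In the true experiment the sensors' data are independent given $F$. So the first law in $\kappa_n^s$ is the posterior of $\Xi_n$ given $(F,\Pi^s)$. By convexity of relative entropy, $(\kappa_n^s)_s$ is a nonnegative submartingale, and Doob's inequality gives $\Pr(\max_s\kappa_n^s>\Lambda)\le\E\kappa_n^{\bar s}/\Lambda$. Apply \eqref{eq:step} to the first $s$ at which $\mathcal E_s$ fails, and average over the variables of the other contexts. This gives
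\begin{equation}
\Pr(\mathcal E_{\bar s}^c)\le\delta_j:=I_j/\Lambda+4N\bar s\,2^{Nt}\theta .
\end{equation}
By \eqref{eq:sum} and \eqref{eq:par}, $\sum_j\delta_j=o(J)$.

\textbf{Entropy of the key:} Let $\mathsf W_{n,j}$ consist of $\mathsf W_n$ and the variables on which we have conditioned. Let $\mathcal B$ be the event that the true key $a_{n,j}^L$ has posterior probability greater than $2^{2Nt-k}$ given $\mathsf W_{n,j}$, the posterior being computed in the true experiment. At most $2^{k-2Nt}$ keys have such a posterior probability. So \eqref{eq:indep} gives $Q_n^{\bar s+1}(\mathcal B)\le2^{-2Nt}$, and \eqref{eq:com} gives $\Pr(\mathcal B)\le\delta_j+2^{-Nt}$. Consequently
\[
H(a_{n,j}^L\mid\mathsf W_{n,j})\ge(1-\delta_j-2^{-Nt})(k-2Nt).
\]
The variable $\mathsf W_{n,j}$ includes the keys of all other contexts. By the chain rule, the entropy in the lemma is at least the sum of these bounds over $j$, which is $(1-o(1))Jk$. All estimates are uniform in the labels and contexts.
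\end{proof}

\subsection{The distortion at inference}
\begin{proof}[Proof of Theorem~\ref{th:conv}]
Fix $\epsilon>0$. By uniform continuity of the inference channel, we may round each $U_n$ to a fixed set of $2^K$ points and change the distortion by at most $\epsilon$. Here $K$ depends only on $\epsilon$ and the channel.

Write the test observation as $X_n=(X_n',\xi_n^L)$. For the trained encoder $e_n$ and a uniform $\xi$, define the list
\[
\mathcal L_n(x')=\{a\in\mathcal K:\ I(e_n(x',\xi);\langle a,\xi\rangle)>K/\ell\}.
\]
It has at most $\theta2^k$ elements. Otherwise we could pick a free $\ell$-tuple from it greedily, and the $K$-bit variable $e_n(x',\xi)$ would carry more than $K$ bits about $\ell$ independent variables.

Let $\Pi'$ be the transcript of the closing phase, and put $\beta_{n,j}=\Pr(a_{n,j}^L\in\mathcal L_n(X_n')\mid\Gamma=j)$. Given $\Gamma=j$, the variable $X_n'$ is generated from the keys of node-$n$ below layer $L$ and from fresh randomness. So the list is a function of $(\mathsf W_n,\Pi')$ and independent randomness. Fano's inequality for lists gives
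\[
H(a_{n,j}^L\mid\mathsf W_n,\Pi')\le1+k-\beta_{n,j}\log(1/\theta).
\]
By Lemma~\ref{lem:hide}, the left sides sum over $j$ to at least $(1-o(1))Jk-C_0=(1-o(1))Jk$. Since $\log(1/\theta)=(1-o(1))k$, we get $J^{-1}\sum_j\beta_{n,j}=o(1)$.

Now fix the keys and the outcome of training, and replace each $\xi_n^L$ of the test example by an independent uniform vector. Given all other variables of the example, the channel inputs are independent, both before and after this change. The law of $U_n$ changes from that of $e_n(X_n',\xi)$ given $\langle a_{n,\Gamma}^L,\xi\rangle=Z_n^L$ to that of $e_n(X_n',\xi)$. By \eqref{eq:unif}, $Z_n^L$ is uniform given $X_n'$. So Pinsker's inequality bounds the mean distance between these laws by $\sqrt{K/\ell}$ whenever $a_{n,\Gamma}^L\notin\mathcal L_n(X_n')$. On average, the distortion changes by at most
\[
N\sqrt{K/\ell}+J^{-1}\sum_{n,j}\beta_{n,j}=o(1).
\]
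After the change, node-$n$ can generate its channel input from $T_n^{L-1}$, the fixed keys, private randomness and the shared variable $\Gamma$, which is independent of the chain. The distortion of such a system is at least $R(V;\bm T^{L-1})=\bar R$. So the average distortion of the protocol is at least $\bar R-\epsilon-o(1)$, and some choice of keys attains at least the average. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:air}}
\label{app:main}
\begin{proof}[Proof of Theorem~\ref{th:main}]
\textbf{Ordering:} Merging the first two layers of an $(r+1)$-chain gives an $r$-chain. Inserting $r$ constant layers before $Y_n$ turns an $\infty$-chain into an $r$-chain. Neither operation changes the law or the value. Taking $S_n^0=Y_n$ gives an $\infty$-chain of value $R(V;\bm Y)$. This proves the inequalities.

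\textbf{Rate:} In an $r$-chain with $r<\infty$, the variable $A_n^i$ is a function of $A_n^{i'}$ for $i'\ge i$. So the chain rule and \eqref{eq:chain} give
\begin{equation}
I(A_n^i;Y_n\mid T_n^i)\le\sum_{i'=i}^rI(A_n^i;S_n^{i'+1}\mid T_n^{i'})=0.
\label{eq:long}
\end{equation}
For $i<r$ it follows that $H(Y_n\mid T_n^{i+1})=H(Y_n\mid A_n^{i+1},T_n^{i+1})\le H(Y_n\mid V,\bm T^i)$. Hence
\[
I(V,\bm T_{-n}^i;Y_n\mid T_n^i)\le H(Y_n\mid T_n^i)-H(Y_n\mid T_n^{i+1}).
\]
The right sides sum over $n$ and $0\le i<r$ to at most $\log|\mathcal Y|$. So for some $i$, all $N$ left sides are at most $r^{-1}\log|\mathcal Y|$. Lemma~\ref{lem:repair} for $\infty$-chains gives $R(V;\bm T^r)\le R(V;\bm T^i)\le D_\infty+O(r^{-1/2})$.

\textbf{First two plateaus:} Theorem~\ref{th:ach} gives the upper bounds. For $r=\infty$, use it with a large finite number of rounds and the rate just proved. By Lemma~\ref{lem:repair} with $\eta\downarrow0$, the supremum that defines $D_r$ may be restricted to rational chains. Theorem~\ref{th:conv} then gives the lower bound $D_r$ when $C=o(dM)$. When $C=o(d)$, regard the whole protocol as a closing phase and apply that theorem with $r=0$.

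\textbf{Third plateau:} In one round the sensors send $O(d)$ raw examples. By Hoeffding's inequality and a union bound, the empirical laws of $(V,\bm Y)$ for all of the at most $2^{Nd}$ choices of features are within $\eta$ of the true laws, except with probability $\eta$. All parties choose the same features, encoders and decoder, with empirical distortion within $\eta$ of the infimum. The expected distortion is at most $\Dcl+4\eta$. Conversely, in the model $X_n=Y_n$, no system has distortion below $R(V;\bm Y)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:air}]
Our protocols send a bounded number of messages. With time sharing and channel codes, a message of $b$ bits takes $O(b+1)$ channel uses at any fixed error probability. This gives the upper bounds.

For the lower bounds, we simulate the Gaussian links by dithered quantization with a random step, as in \cite{hl}. For each link use, draw from the shared randomness a uniform $\omega\in[-1/2,1/2]$ and $\Delta=2\sigma\|\zeta\|$, where $\zeta$ is a standard Gaussian vector in $\mathbb R^3$. To send $u$, a sensor reports the integer $\iota$ nearest to $u/\Delta+\omega$. Given $u$ and $\Delta$, the error $\Delta(\iota-\omega)-u$ is uniform on $[-\Delta/2,\Delta/2]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$, so this error is exactly $\mathcal N(0,\sigma^2)$ given $u$. This simulates orthogonal links. For the GMAC, divide the noise variance equally among the sensors and add their outputs.

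We have $\E|\iota|\le1+|u|\,\E[1/\Delta]$ with $\E[1/\Delta]<\infty$. By the power constraint, a signed unary code therefore uses $O(C)$ and $O(C_0)$ bits on average in the two phases. Choose caps $C'$ and $C_0'$ with $C=o(C')$ and $C_0=o(C_0')$ that still satisfy the relevant $o(d)$ or $o(dM)$ bounds, and abort if a cap is exceeded. By Markov's inequality this changes the distortion by $o(1)$. To obtain prescribed message lengths, pad each message of the main phase to $C'$ bits when $r<\infty$. In a phase with unlimited rounds, let every sensor send one bit per round. This costs a constant factor, so the lower bounds of Theorem~\ref{th:main} apply.
\end{proof}

\section{Proof of Theorem~\ref{th:tri}}
\label{app:tri}
\textbf{Upper bounds:} The data laws in question are admissible for $\mathcal P_{f,\alpha}$, for every $\alpha>0$. By the protocols in the proof of Theorem~\ref{th:main}, it suffices to show that $D_0$, $D_\infty$ and $\Dcl$, in the three cases respectively, tend to zero with $\alpha$. Sending $Y_n$ shows that $\Dcl\le\alpha$. In the other two cases the router holds a contest between each pair of labels $v,v'$, and outputs a label that wins all its contests if there is one. The number of bits sent will depend only on $f$.

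\emph{Case (1): box separation.} Say $f^{-1}(v)\subset\prod_n\mathcal B_n$, and this product misses $f^{-1}(v')$. In a $0$-chain, put $b_n=\Pr(Y_n\notin\mathcal B_n\mid T_n^0)$, which also equals $\Pr(Y_n\notin\mathcal B_n\mid V,T_n^0)$. Let $v$ win exactly when $b_n\le\sqrt\alpha$ for all $n$. Then
\[
\Pr(V=v,\,b_n>\sqrt\alpha)\le\Pr(V=v,\,Y_n\notin\mathcal B_n)/\sqrt\alpha\le\sqrt\alpha .
\]
If $V=v'$ and $v$ wins, then either $f(\bm Y)\ne V$, or some $Y_n\notin\mathcal B_n$ although $b_n\le\sqrt\alpha$. This has probability at most $\alpha+N\sqrt\alpha$. Thus $D_0=O(\sqrt\alpha)$.

\emph{Case (2): vote separation.} Scale $w=\sum_nw_n$ so that $w\ge2$ on $f^{-1}(v)$ and $w\le-2$ on $f^{-1}(v')$. In an $\infty$-chain,
\[
\bar w:=\sum_n\E[w_n(Y_n)\mid T_n^0]=\E[w(\bm Y)\mid V,\bm T^0].
\]
Each sensor sends its term to within $1/(2N)$, and the sign of the sum decides. By Jensen's inequality,
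\[
\Pr(V=v,\,\bar w\le1)\le\E\bigl[\ind_{\{V=v\}}(2-w(\bm Y))_+\bigr]\le(2+\max|w|)\alpha .
\]
The same argument applies to $v'$, so $D_\infty=O(\alpha)$.

\textbf{Lower bound $\Omega(dM)$:} Suppose that $v$ and $v'$ are not vote-separated. Represent $\bm y$ by the concatenation of the indicator vectors of its coordinates. By the separation theorem, the convex hulls of $f^{-1}(v)$ and $f^{-1}(v')$ intersect. So there are laws on these two sets with equal coordinate marginals. They can be taken rational, since they solve a rational linear system of equalities and inequalities. Draw $V$ uniformly from $\{v,v'\}$, draw $\bm Y$ from the corresponding law, and let $S_n^0$ be constant. This is a rational $\infty$-chain with $V=f(\bm Y)$ and value $1/2$. By Theorem~\ref{th:conv}, for $\epsilon<1/2$ the ratio $C_f(\epsilon)/(dM)$ cannot tend to zero along any subsequence.

\textbf{Lower bound $\Omega(d)$:} Suppose that $v$ and $v'$ are not box-separated. Then some $\bm y\in f^{-1}(v)$ lies in the smallest product set containing $f^{-1}(v')$, and some $\bm y'\in f^{-1}(v')$ lies in the smallest product set containing $f^{-1}(v)$. Let $\bm Y$ be uniform on $\mathcal Y$, put $V=f(\bm Y)$, and let $p_n$ be the law of $(V,Y_n)$. Every pair in $\{v,v'\}\times\{y_n,y_n'\}$ has $p_n$-probability at least $1/|\mathcal Y|$. When $(V,Y_n)$ is such a pair, put $S_n^0=*$ with probability $1/(|\mathcal Y|\,p_n(V,Y_n))$, independently over $n$. In all other cases put $S_n^0=Y_n$.

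Given $S_n^0=*$, the pair $(V,Y_n)$ is uniform on a product set. So this is a rational $0$-chain. Both $\bm y$ and $\bm y'$ can produce stars at all nodes, so its value is at least a positive constant that depends only on $f$. For $\epsilon$ below this constant, Theorem~\ref{th:conv} with $r=0$ shows that $C_f(\epsilon)/d$ cannot tend to zero along any subsequence. \hfill$\square$

\end{document}
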